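# Leave-One-Out Distinguishability at a Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process leaks a training record through its prediction on that record. We ask how much of this leakage, measured by leave-one-out distinguishability (LOOD), remains when the adversary may only make $q$ queries whose correlation with the record is at most $\rho$ in absolute value. For every dot-product kernel in high dimension, we show that such queries recover the part of the prediction of degree up to $c_\rho\log q$, with $c_\rho$ explicit. For kernels with regular subexponential coefficients, no adaptive adversary can improve this constant. This gives the **exact asymptotics** of the withheld leakage for infinitely wide ReLU networks of any depth. It also separates **activation functions** sharply. Coming within $\delta$ of the full leakage takes $\Theta(\log(1/\delta))$ queries under GeLU, $\exp(\Theta(\log^2(1/\delta)))$ under SiLU or tanh, and $\exp(\Theta(\delta^{-2/3}))$ under ReLU.

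## 1 Introduction

Where in its input space does a model expose a training record $S$? Ye, Borovykh, Hayou and Shokri (2024) study this through LOOD, the divergence between the predictions of models trained with and without $S$. For Gaussian processes (GPs), they prove that the query $S$ is a stationary point of LOOD. Their experiments indicate that further queries add nothing to it. If the leakage is located at $S$, one may hope to contain it by never evaluating the model on anything resembling $S$. We ask: *how much LOOD survives this restriction, and how many queries are needed to collect it?*

We consider a kernel $\sum_k\kappa_k\langle x,x'\rangle^k$ on the unit sphere of $\mathbb R^d$, and allow $q$ adaptive queries with $|\langle x,S\rangle|\le\rho$ (Section 2). The leakage then depends on the queries through one number, the variance $u_q$ of the prediction at $S$ that the best queries leave **hidden** (Section 3). For kernels with power-law coefficients, and for $1\ll\log q\ll d$, our main result is

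$$
u_q\sim\sum_{k>c_\rho\log q}\kappa_k,\qquad c_\rho=\frac{2\,\mathrm{AGM}(1,\rho^2)}{\pi(1-\rho^2)},\tag{1}
$$

where AGM is the arithmetic–geometric mean. Once $\log q$ exceeds a multiple of $d$, the cutoff degree stays of order $d$.

The upper bound holds for every dot-product kernel (Section 4). The attack averages distant predictions to estimate the model's harmonic extension inside the sphere, and continues it analytically to $S$. The matching lower bound must exclude every other arrangement of queries, including finite differences and cubature rules (Section 5). It rests on an interpolation lemma whose constants depend neither on the dimension nor on the spacing of the queries.

Finally, we apply these bounds to neural network Gaussian processes (NNGPs) in Section 6. At every fixed depth, the hidden variance behaves as follows.

| Activation | $q$ queries, $\log q\ll d$ | Unlimited queries |
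|---|---|---|
| ReLU | $\Theta((\log q)^{-3/2})$, with exact constant | $\Theta(d^{-3/2})$ |
| SiLU, tanh | $\exp(-\Theta(\sqrt{\log q}))$ | $\exp(-\Theta(\sqrt d))$ |
| GeLU | $\exp(-\Theta(q))$ | $0$ |

Ye et al. argue from an upper bound on LOOD, and from experiments, that smooth activations leak more than ReLU. For distant queries we prove such a comparison with two-sided bounds. We also find a large gap between GeLU and SiLU, although both are analytic and have similar graphs.

## 2 Distant LOOD and its Connections to Related Concepts

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, with $d\ge3$. The prior is a centered GP with covariance $K(\langle x,x'\rangle)$, where

$$
K(t)=\sum_{k\ge0}\kappa_kt^k,\qquad \kappa_k\ge0,\qquad K(1)=1.
$$

Write $T(M)=\sum_{k>M}\kappa_k$. The dataset $D$ has $n$ records with inputs $x_1,\dots,x_n\in\mathbb S$, and $D'=D\cup\{(S,y_S)\}$. The likelihood is Gaussian with variance $\sigma^2>0$. As in Ye et al., the model $f$ is one draw from the posterior. For a finite set $Q$, $\mathrm{LOOD}(Q)$ is the divergence $\mathrm{KL}(f_D(Q)\,\|\,f_{D'}(Q))$ between the two laws of $f(Q)$.

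**Definition 2.1 (Distant LOOD).** For $0<\rho<1$, let $\mathcal A_\rho=\{x\in\mathbb S:|\langle x,S\rangle|\le\rho\}$. An adversary evaluates $f$ at up to $q$ points of $\mathcal A_\rho$, chosen adaptively and possibly at random. Let $P_D$ and $P_{D'}$ be the laws of its transcript. Then $\mathrm{LOOD}^\rho_q$ is the supremum of $\mathrm{KL}(P_D\|P_{D'})$ over such adversaries.

The allowed set is the same under both datasets, so the restriction itself reveals nothing. We exclude a neighborhood of $-S$ too. For odd activations $f(-S)=-f(S)$, and Ye et al. (Figure 2b) observe that color-flipped images are informative under ReLU. We write $n_0$ for the number of records of $D$ outside $\mathcal A_\rho$, that is, the number that resemble $S$.

***Indirect membership inference as distant LOOD.*** Long et al. (2018) and Jagielski et al. (2023) show experimentally that membership can be inferred from predictions on other examples. This matters for distillation defenses that keep the student's inputs away from the teacher's data (Shejwalkar and Houmansadr, 2021). Distant LOOD bounds the leakage of any student trained on $q$ such predictions. Liu et al. (2026) analyze queries of a given similarity in a kernel model with independent noise across queries. Here the answers are correlated, and the adversary can exploit this.

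***Unrestricted queries.*** Under posterior sampling, the loss at $S$ suffices for optimal membership inference (Sablayrolles et al., 2019). Maciazek (2026) proves Rényi privacy bounds for releasing an entire GP sample path. Those bounds are uniform over query sets, so they do not measure the effect of a restriction.

***Prediction across a gap.*** In fixed dimension, Matérn-type processes cannot be predicted exactly across an empty ball, while very smooth ones can (Vazquez and Bect, 2009; Yarotsky, 2013). Our GeLU bound is an instance of the latter phenomenon. Quantitative lower bounds in fixed dimension appear in Schaback (1995) and Lan, Marinucci and Xiao (2018). For the Euclidean distance kernel, Ball (1992) gives a bound of order $d^{-1/2}$, and random projection can replace $d$ by a multiple of $\log q$ in bounds of this kind. To our knowledge, the sharp law (1), the attack attaining it, and the query complexities for SiLU and tanh are new.

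## 3 Reducing Distant LOOD to a Hidden Variance

Let $\mu$ and $v$ be the posterior mean and variance of $f(S)$ given $D$, and let $\Delta=y_S-\mu$. Define

$$
u(Q)=\operatorname{Var}\big(f(S)\mid D,f(Q)\big),\qquad u_q=\inf\{u(Q):Q\subset\mathcal A_\rho,\ |Q|\le q\}.
$$

**Proposition 3.1 (The hidden variance determines LOOD).** We have $\mathrm{LOOD}(Q)=\Psi(u(Q))$ and $\mathrm{LOOD}^\rho_q=\Psi(u_q)$, where

$$
\Psi(u)=\int_u^v\frac{\Delta^2+v-s}{2(\sigma^2+s)^2}\,ds .
$$

The proof is in Appendix B. Thus adaptivity does not help, and the query $S$ is a global maximizer of LOOD, as the sufficiency of the loss predicts. When $u_q=o(\min(\sigma^2,v))$, the withheld leakage is

$$
\mathrm{LOOD}(S)-\mathrm{LOOD}^\rho_q=(1+o(1))\,\frac{\Delta^2+v}{2\sigma^4}\,u_q.\tag{2}
$$

Appendix B also shows that $v\ge\sigma^2/(\sigma^2+n)$. So for fixed $n$ and $\sigma$, equation (2) applies whenever $u_q\to0$.

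## 4 Optimizing Distant Queries to Recover the Leakage

We first show that, in high dimension, distant queries recover almost all of the leakage for every kernel.

**Theorem 4.1.** For $\rho,\varepsilon\in(0,1)$ there are $c,\eta,C>0$, depending only on $\rho$ and $\varepsilon$, with the following property. For every kernel, dataset, dimension and $q\ge1$,

$$
\sqrt{u_q}\le\sqrt{T\big((1-\varepsilon)c_\rho\Lambda\big)}+Ce^{-\eta\Lambda},\qquad \Lambda=\min(\log q,\ cd).
$$

The proof is in Appendix C. The queries do not depend on $D$ or on the labels.

***The attack continues the model analytically to the record.*** Brownian motion started at $zS$, with $|z|<\rho$, exits the sphere at a point whose correlation with $S$ is close to $z$ when $d$ is large. Allowed queries therefore estimate the harmonic extension of $f$ at $zS$ with error about $q^{-1/2}$. This extension is a power series in $z$ whose value at $1$ is $f(S)$. The available accuracy suffices to sum its first $c_\rho\log q$ terms. For comparison, polynomially many uniformly random inputs determine only the degrees up to about $\log q/\log d$ (Ghorbani et al., 2021).

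## 5 Bounding What Any Distant Queries Can Reveal

A converse needs an assumption on the kernel, as GeLU will show. Call a positive sequence $(\beta_j)_{j\ge0}$ *slowly decaying* if it is summable and nonincreasing, and for some $c>0$ and $\gamma\in(0,1)$,

$$
\beta_{i+j}\ge c\,e^{-j^\gamma}\beta_i\qquad\text{for all }i,j\ge0.
$$

Power laws and stretched exponentials qualify. Call a nonzero sequence $(b_k)$ *regular* if each of $(b_{2j})$ and $(b_{2j+1})$ is slowly decaying or identically zero. Write $T_b(M)=\sum_{k>M}b_k$.

**Theorem 5.1.** Suppose $\kappa_k\ge(1-o(1))b_k$ as $k\to\infty$, with $b$ regular. For $\rho,\varepsilon\in(0,1)$ there is $C$, depending only on $\rho,\varepsilon,K,b$, such that for every dataset, dimension and $q\ge C$,

$$
u_q\ge(1-\varepsilon)\left(\frac1{T_b\big((1+\varepsilon)c_\rho\Lambda\big)}+\frac{n_0}{\sigma^2}\right)^{-1},\qquad \Lambda=\min(\log(q+n),\ Cd).
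$$

***No arrangement of queries beats random sampling.*** The proof, in Appendix D, constructs a function that is large at $S$ and vanishes on the given queries. We begin with a function of $\langle x,S\rangle$ that is smaller than $q^{-1/2}$ on $\mathcal A_\rho$. We then cancel its values at the queries exactly. The main step shows that this cancellation costs only a factor $O(\sqrt q)$ in norm, however the queries are placed. This is the same factor that random sampling gains in the attack, which is why the constants match.

**Corollary 5.2 (Sharp law).** Suppose that, for some $\nu>0$, the sequence $k^{1+\nu}\kappa_k$ has finite limits along even $k$ and along odd $k$, not both zero. Fix $\rho$ and $\sigma$. Let $q,d\to\infty$ with $\log q=o(d)$, $n\le q$ and $n_0$ bounded. Then

$$
u_q=(1+o(1))\,T(c_\rho\log q).
$$

*Proof.* Let $b_k$ be $(k+1)^{-1-\nu}$ times the limit for the parity of $k$. Then $T(M)$ and $T_b(M)$ are asymptotic to the same positive multiple of $M^{-\nu}$. Apply Theorems 4.1 and 5.1, and let $\varepsilon\to0$. ∎

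## 6 Explaining How Activation Functions Affect Distant LOOD

Consider a fully connected network with $L\ge1$ hidden layers and no biases. Scale its activation $\phi$ so that $\mathbb E\phi(Z)^2=1$ for $Z\sim\mathcal N(0,1)$. Its NNGP kernel is the $L$-fold composition $K=g^{\circ L}$ of $g(t)=\sum_ke_k^2t^k$, where $e_k$ are the orthonormal Hermite coefficients of $\phi$ (Daniely, Frostig and Singer, 2016). Recall that $\mathrm{SiLU}(x)=x/(1+e^{-x})$ and $\mathrm{GeLU}(x)=x\Pr(Z\le x)$.

**Theorem 6.1.** Fix $L,\rho,\sigma$ and a bound on $n_0$. There are $c,C>0$ such that the following hold for all $d\ge3$ and $q\ge\max(n,C)$, with $\Lambda=\min(\log q,d)$.

**(a)** Under ReLU, $c\Lambda^{-3/2}\le u_q\le C\Lambda^{-3/2}$. If $q\to\infty$ and $\log q=o(d)$, then

$$
u_q=(1+o(1))\,\frac{\sqrt2\,L}{3\pi^{3/2}}\,(c_\rho\log q)^{-3/2}.
$$

**(b)** Under SiLU or tanh, $ce^{-C\sqrt\Lambda}\le u_q\le Ce^{-c\sqrt\Lambda}$.

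**(c)** Under GeLU, $ce^{-Cq}\le u_q\le Ce^{-cq}$.

The proof is in Appendix E. Together with (2), this gives the query counts in the abstract, for fixed $n$, bounded $\Delta$ and sufficiently large $d$.

***GeLU and SiLU differ through their complex singularities.*** GeLU is entire, and its Hermite coefficients decay exponentially. Its NNGP can therefore be continued to $S$ along a single great circle. SiLU and tanh have poles off the real axis, and their coefficients decay only like $e^{-\Theta(\sqrt k)}$. Theorem 5.1 then applies, and a positive variance stays hidden even from an adversary who sees all of $\mathcal A_\rho$.

## 7 Conclusions

The prediction at a record contains all of its leakage, but in high dimension that prediction can almost be reproduced from dissimilar inputs. A restriction on queries mainly raises the cost of the attack. We computed this cost sharply for power-law kernels, and showed that it ranges from logarithmic to stretched exponential in $1/\delta$ across common activations.

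***Future Works.*** When $\log q$ is of order $d$ or larger, our bounds determine the cutoff degree only up to a constant factor. Our results also concern GP posteriors. Their counterparts for finite networks trained by gradient descent remain open.

## A Table of Notations

| Symbol | Meaning |
|---|---|
| $\mathcal A_\rho$ | Allowed queries |
| $n,\ n_0$ | Number of records of $D$; number outside $\mathcal A_\rho$ |
| $u(Q),\ u_q$ | Variance hidden from $Q$; its infimum over $q$ allowed queries |
| $T,\ T_b$ | Tail sums of $(\kappa_k)$ and $(b_k)$ |
| $\mathcal H$ | Reproducing kernel Hilbert space of the prior |
| $K_x$ | The function $K(\langle\cdot,x\rangle)\in\mathcal H$ |
| $c,\ C$ | Positive constants that may change between lines and never depend on $d$ or $q$ |

## B Deferred proofs for Section 3

*Proof of Proposition 3.1.* Write $p(y;m,s)$ for the normal density with mean $m$ and variance $s$. By Bayes' rule, the posterior given $D'$ has density

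$$
p(y_S;f(S),\sigma^2)\,/\,p(y_S;\mu,\sigma^2+v)
$$

with respect to the posterior given $D$.

Consider any observation of $f$ after which, under $D$, the law of $f(S)$ is $\mathcal N(m,u)$ with $u$ deterministic. Then $m$ has mean $\mu$ and variance $v-u$. The likelihood ratio of the observation is the conditional expectation of the density above, namely $p(y_S;m,\sigma^2+u)/p(y_S;\mu,\sigma^2+v)$. Its KL divergence is therefore

$$
\frac12\left[\frac{\Delta^2+v-u}{\sigma^2+u}-\frac{\Delta^2}{\sigma^2+v}-\log\frac{\sigma^2+v}{\sigma^2+u}\right]=\Psi(u).
$$

This proves the first claim, and by continuity $\mathrm{LOOD}^\rho_q\ge\Psi(u_q)$.

Now take an adaptive adversary, and include its random seed in the transcript. By successive Gaussian conditioning, $f(S)$ given the transcript is normal with variance $u(Q)\ge u_q$, where $Q$ is the realized query set. If $u(Q)>u_q$, also reveal $f(S)$ with fresh Gaussian noise of variance $(1/u_q-1/u(Q))^{-1}$, read as zero when $u_q=0$. The conditional variance is now always $u_q$. The enlarged transcript has divergence $\Psi(u_q)$, and data processing completes the proof. ∎

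We use two standard descriptions of $\mathcal H$. First, the posterior covariance given $D$ is the reproducing kernel for the squared norm $\|h\|^2+\sigma^{-2}\sum_ih(x_i)^2$. Conditioning on $f(Q)$ restricts to the functions that vanish on $Q$. Hence, with $0/0=0$,

$$
u(Q)=\sup_{h\in\mathcal H,\ h|_Q=0}\ \frac{h(S)^2}{\|h\|^2+\sigma^{-2}\sum_ih(x_i)^2}.\tag{3}
$$

Taking $Q=\emptyset$ and $h=K_S$ gives $v\ge\sigma^2/(\sigma^2+n)$.

Second, for tensors $A_k$ of order $k$,

$$
h(x)=\sum_{k:\,\kappa_k>0}\langle A_k,x^{\otimes k}\rangle\quad\Longrightarrow\quad\|h\|^2\le\sum_{k:\,\kappa_k>0}\frac{\|A_k\|_F^2}{\kappa_k}.\tag{4}
$$

Every $h\in\mathcal H$ has a representation attaining equality. Since $K(1)=1$, we also have $|h(x)|\le\|h\|$.

## C Deferred proofs for Section 4

### C.1 The constant $c_\rho$

Let $\omega$ be the continuous function on the closed unit disc that equals $1$ on $[-\rho,\rho]$, vanishes on the unit circle, and is harmonic in between. It extends harmonically across the circle by reflection.

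**Lemma C.1.** The derivative of $\omega$ along the real axis at $1$ is $-2c_\rho$.

*Proof.* Let $R(z)=(z^2-\rho^2)(1-\rho^2z^2)$. On the slit disc, $\sqrt R$ has a single-valued branch that is positive on $(\rho,1]$. The differential $dz/\sqrt R$ is purely imaginary along the slit. It is also purely imaginary along the circle, where $R(z)=z^2|1-\rho^2z^2|^2$. Hence

$$
\omega(z)=\frac1I\operatorname{Re}\int_z^1\frac{d\zeta}{\sqrt{R(\zeta)}},\qquad I=\int_\rho^1\frac{dx}{\sqrt{R(x)}} .
$$

The substitutions $x\mapsto1/x$ and $y=\rho x$, followed by Gauss's formula for the AGM, give

$$
2I=\int_\rho^{1/\rho}\frac{dx}{\sqrt{R(x)}}=\int_{\rho^2}^1\frac{dy}{\sqrt{(y^2-\rho^4)(1-y^2)}}=\frac{\pi}{2\,\mathrm{AGM}(1,\rho^2)} .
$$

The derivative is $-1/((1-\rho^2)I)=-2c_\rho$. ∎

### C.2 Continuing a power series to the boundary

**Lemma C.2.** For $\rho,\varepsilon\in(0,1)$ there are $\eta,C>0$ with the following property. If $H(z)=\sum_\ell a_\ell z^\ell$ has $\sum_\ell|a_\ell|\le1$, and $|H|\le e^{-N}$ on $[-\rho,\rho]$ for some $N\ge0$, then

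$$
|H(1)|\le\sum_{\ell>2(1-\varepsilon)c_\rho N}|a_\ell|+Ce^{-\eta N}.
$$

*Proof.* Put $\delta=2\varepsilon c_\rho/3$, $m=\lfloor\delta N\rfloor$ and $M=\lceil(2c_\rho-2\delta)N\rceil$. Let $\widetilde H(z)=H(z)\big(\frac{1+z}2\big)^m$. The sum of its coefficients up to degree $M$ is

$$
\Sigma=\sum_\ell a_\ell\Pr\big(\mathrm{Bin}(m,\tfrac12)\le M-\ell\big).
$$

Thus $|H(1)-\Sigma|\le\sum_{\ell>M-m}|a_\ell|$, and $M-m\ge2(1-\varepsilon)c_\rho N$. It remains to bound $\Sigma$.

The maximum principle for $\log|H|+N\omega$ gives $|H|\le e^{-N\omega}$. By Lemma C.1 there are $\theta_0,r_0>0$ such that

$$
\omega(e^{-r+i\theta})\ge(2c_\rho-\delta)r\qquad\text{for }|\theta|\le\theta_0,\ 0\le r\le r_0 .
$$

On the part of the closed disc where $\theta_0\le|\arg z|\le\pi$, we have $|1+z|/2\le\vartheta$ for some $\vartheta<1$. Fix $r\in(0,r_0]$ with $\vartheta^\delta\le e^{-2c_\rho r}$. The two estimates give $|\widetilde H|\le Ce^{-(2c_\rho-\delta)rN}$ on the whole circle $|z|=e^{-r}$. By Cauchy's inequalities,

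$$
|\Sigma|\le Ce^{rM-(2c_\rho-\delta)rN}\le Ce^{-\delta rN}.\qquad∎
$$

### C.3 Proof of Theorem 4.1

We convert Lemma C.2 into a linear estimator by duality, as in Donoho (1994) and Polyanskiy, Suresh and Wu (2017). We then discretize it by Maurey's sampling argument.

Choose $\rho'\in(0,\rho)$ and $\varepsilon'\in(0,1)$ with $(1-\varepsilon')^2c_{\rho'}\ge(1-\varepsilon)c_\rho$.

***Step 1: harmonic measure is concentrated on allowed queries.*** For $z\in[-\rho',\rho']$, let $\pi_z$ be the probability measure with Poisson density $(1-z^2)/\|x-zS\|_2^d$ relative to the uniform law on $\mathbb S$. Under $\pi_z$, the variable $t=\langle x,S\rangle$ has density at most

$$
\sqrt d\,(1-t^2)^{(d-3)/2}\big(1-t^2+(t-z)^2\big)^{-d/2}.
$$

Put $\delta=\rho-\rho'$. For $|t|>\rho$ this is at most $\sqrt d\,\delta^{-3}(1+\delta^2)^{-(d-3)/2}$. Hence

$$
\pi_z(\mathbb S\setminus\mathcal A_\rho)\le Ce^{-cd}.\tag{5}
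$$

Use this $c$ in the definition of $\Lambda$, and set $N=(1-\varepsilon')\Lambda/2$.

***Step 2: continuation to $S$.*** Expand $K=\sum_\ell\lambda_\ell P_\ell$ in the Gegenbauer polynomials of $\mathbb S$, normalized by $P_\ell(1)=1$. Each $t^k$ is positive definite on $\mathbb S$, so it is a convex combination of $P_0,\dots,P_k$. Therefore $\lambda_\ell\ge0$, $\sum_\ell\lambda_\ell=1$ and $\sum_{\ell>M}\lambda_\ell\le T(M)$.

Any $h\in\mathcal H$ is an orthogonal sum of spherical harmonics $Y_\ell$, with $\sup|Y_\ell|\le\sqrt{\lambda_\ell}\,\|Y_\ell\|$. By Cauchy–Schwarz,

$$
\sum_\ell|Y_\ell(S)|\le\|h\|,\qquad\sum_{\ell>M}|Y_\ell(S)|\le\sqrt{T(M)}\,\|h\| .
$$

Define $H_h(z)=\sum_\ell Y_\ell(S)z^\ell$. Then $H_h(1)=h(S)$, and Poisson's formula gives $H_h(z)=\int h\,d\pi_z$ for $z\in[-\rho',\rho']$. Apply Lemma C.2 with parameters $\rho',\varepsilon'$ to a suitable multiple of $H_h$. This yields

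$$
|h(S)|\le\alpha\|h\|+\alpha e^N\max_{[-\rho',\rho']}|H_h|,\qquad\alpha=\sqrt{T((1-\varepsilon)c_\rho\Lambda)}+Ce^{-\eta N}.
$$

By Hahn–Banach, the functional $(h,H_h)\mapsto h(S)$ extends to $\mathcal H\oplus C[-\rho',\rho']$ with the same bound. So there are $h_0\in\mathcal H$ and a signed measure $w$ on $[-\rho',\rho']$ such that

$$
K_S=h_0+\int K_x\,d\xi(x),\qquad\xi=\int\pi_z\,dw(z),\qquad\|h_0\|\le\alpha,\qquad\|w\|_{TV}\le\alpha e^N.
$$

***Step 3: sampling.*** Let $\xi_0$ be the restriction of $\xi$ to $\mathcal A_\rho$, and let $V\le\alpha e^N$ be its total variation. By (5), replacing $\xi$ with $\xi_0$ changes the integral by at most $C\alpha e^{N-cd}$ in norm.

If $V>0$, draw $Q_1,\dots,Q_q$ independently from $|\xi_0|/V$, and let $s_j$ be the sign of $\xi_0$ at $Q_j$. Then

$$
\mathbb E\,\Big\|\int K_x\,d\xi_0(x)-\frac Vq\sum_js_jK_{Q_j}\Big\|^2\le\frac{V^2}q .
$$

Thus for some allowed $Q$ with $|Q|\le q$, the distance from $K_S$ to the span of $\{K_x:x\in Q\}$ is at most

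$$
\alpha\big(1+Ce^{N-cd}+e^Nq^{-1/2}\big)\le\alpha\big(1+Ce^{-\varepsilon'\Lambda/2}\big).
$$

By (3), this distance bounds $\sqrt{u(Q)}$. Since $\alpha\le C$, the theorem follows after decreasing $\eta$. ∎

## D Deferred proofs for Section 5

Fix a slowly decaying sequence $\beta$ with exponent $\gamma$. For a real power series $\Phi(s)=\sum_j\Phi_js^j$, write $\|\Phi\|_\beta^2=\sum_j\Phi_j^2/\beta_j$. The variable $s$ will stand for $\langle x,S\rangle^2$.

### D.1 A function that peaks at the record

**Lemma D.1.** For $\rho,\varepsilon\in(0,1)$ there are $\delta>0$ and an open complex neighborhood $U$ of $[0,\rho^2]$ with the following property. For every $N>0$ there are an integer $M\le(1+\varepsilon/2)c_\rho N+O(1)$ and a real power series $\Phi$ such that, with $\tau=\sum_{j\ge M}\beta_j$:

1. $\Phi(1)=\tau$, and $|\Phi|\le\tau$ on the closed unit disc;
2. $|\Phi|\le\tau e^{-(1+\delta)N}$ on $U$;
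3. $\|\Phi\|_\beta^2\le(1+o(1))\tau$ as $N\to\infty$.

*Proof.* Choose $\delta\in(0,\frac12)$ with $(1+2\delta)(1+\delta)/(1-2\delta)\le1+\varepsilon/2$.

Since $\omega$ is even, we may write $\omega(z)=\Omega(z^2)$. Then $\Omega'(1)=-c_\rho$. The function $\Omega$ is superharmonic in the disc, harmonic off $[0,\rho^2]$, and zero on the circle. By the Riesz decomposition (Ransford, 1995), there is a finite positive measure $\varpi$ on $[0,\rho^2]$ with

$$
\Omega(s)=\int\log\Big|\frac{1-as}{s-a}\Big|\,d\varpi(a).
$$

Let $U=\{s:|s|<1,\ \Omega(s)>1-\delta\}$.

Approximate $\varpi$ weakly by finite sums $J^{-1}\sum_i\delta_{a_i}$, with $a_i\in[0,\rho^2]$ and $J\to\infty$. Put $B(s)=\prod_i\frac{s-a_i}{1-a_is}$. Then $-J^{-1}\log|B|\to\Omega$ uniformly on $\partial U$, and

$$
\frac{B'(1)}J=\frac1J\sum_i\frac{1+a_i}{1-a_i}\longrightarrow c_\rho .
$$

Fix a large $J$ and let $P(s)=B(s)(1+s)/2$. Using the maximum principle on $U$, we get

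$$
P(1)=1,\qquad 0<P'(1)<(1+\delta)c_\rho J,\qquad|P|\le e^{-(1-2\delta)J}\ \text{ on }U.
$$

Moreover $|P|<1$ on the closed disc except at $1$.

For some small $r>0$, we have $|P|\le e^{(1+\delta)c_\rho Jr}$ on $|s|=e^r$. Near $1$, this follows by integrating the bound $|sP'/P|<(1+\delta)c_\rho J$ radially from the unit circle. Elsewhere it follows by continuity.

Now set

$$
m=\Big\lceil\frac{(1+\delta)N}{(1-2\delta)J}\Big\rceil,\qquad M=\lceil(1+2\delta)c_\rho Jm\rceil,\qquad R(s)=\sum_{j\ge0}\beta_{j+M}s^j,\qquad\Phi=P^mR .
$$

The bound on $M$ and properties 1 and 2 follow directly.

For property 3, let $p_j$ be the coefficients of $P^m$. Cauchy's inequalities on $|s|=e^r$ give $|p_j|\le e^{-r\delta j/(1+2\delta)}$ for $j>M$. Slow decay gives

$$
\|s^jR\|_\beta^2=\sum_i\frac{\beta_{i+M}^2}{\beta_{i+j}}\le Ce^{j^\gamma}\tau .
$$

The terms with $j>M$ therefore contribute $o(\sqrt\tau)$ to $\|\Phi\|_\beta$.

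The remaining polynomial $p=\sum_{j\le M}p_js^j$ has $\|p\|_\infty\le1+o(1)$ on the unit circle. Its degree is at most $M$, so Parseval's identity gives, for every $i\ge0$,

$$
\sum_{j\ge i}(pR)_j^2\le\|p\|_\infty^2\sum_{j\ge\max(0,\,i-M)}R_j^2 .
$$

Multiply by $1/\beta_i-1/\beta_{i-1}\ge0$, with $1/\beta_{-1}=0$, and sum over $i$. This gives

$$
\|pR\|_\beta^2\le\|p\|_\infty^2\sum_j\frac{R_j^2}{\beta_{j+M}}=(1+o(1))\tau.\qquad∎
$$

### D.2 Cancelling its values on arbitrary queries

The rank bound in Step 1 below is a form of the strengthened Schur product theorem of Vybíral (2020); see also Khare (2021). Hinrichs et al. (2021) use that theorem for lower bounds on quadrature. We apply it with a complex parameter and mix over degrees, which lets us interpolate arbitrary analytic profiles.

**Lemma D.2.** Suppose $\kappa_{k_0+2j}\ge ce^{-j^\gamma}$ for all $j\ge0$. Let $U$ be an open complex neighborhood of $[0,\rho^2]$. There is $C_1\ge1$, independent of $d$, with the following property. Let $\Phi$ be holomorphic and bounded by $1$ on $U$, and real on $[0,\rho^2]$. For every finite $Q\subset\mathcal A_\rho$ there is $G\in\mathcal H$ with

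$$
G(x)=\langle x,S\rangle^{k_0}\,\Phi(\langle x,S\rangle^2)\ \text{ for }x\in Q,\qquad\|G\|\le\min\big(C_1\sqrt{|Q|},\ e^{C_1d}\big).
$$

*Proof.* Write $t=\langle x,S\rangle$. For a complex function $F$ on $Q$, let $\|F\|_Q$ be the least norm of an element of the complexification of $\mathcal H$ that agrees with $F$ on $Q$. It suffices to bound $\|t^{k_0}\Phi(t^2)\|_Q$, since we can then take real parts.

***Step 1: powers.*** For complex $|z|\le1$, the matrix $W=I+(z-1)SS^\top$ has operator norm at most $1$. Let $\Pi_j$ be the real orthogonal projection onto the span of $\{x^{\otimes j}:x\in Q\}$. Its rank satisfies

$$
r_j\le\min\Big(|Q|,\ \tbinom{j+d-1}{j}\Big).
$$

The matrix $\Pi_jW^{\otimes j}\Pi_j$ is a contraction of rank at most $r_j$. So the tensor $A_j=S^{\otimes k_0}\otimes\Pi_jW^{\otimes j}\Pi_j$, of order $k_0+2j$, has $\|A_j\|_F^2\le r_j$. For $x\in Q$,

$$
\langle A_j,x^{\otimes(k_0+2j)}\rangle=t^{k_0}(x^\top Wx)^j=t^{k_0}\big(1+(z-1)t^2\big)^j .
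$$

***Step 2: exponentials.*** For $\operatorname{Im}\zeta>0$, put $\lambda=|\zeta|^2/(2\operatorname{Im}\zeta)$ and $z=1+i\zeta/\lambda$. Then $|z|=1$. If $J$ is Poisson with mean $\lambda$, then

$$
\mathbb E\big(1+(z-1)t^2\big)^J=e^{i\zeta t^2}.
$$

By (4) and Step 1,

$$
\|t^{k_0}e^{i\zeta t^2}\|_Q^2\le\sum_j\frac{\Pr(J=j)^2\,r_j}{\kappa_{k_0+2j}}\le C\,\mathbb E\big[r_Je^{J^\gamma}\big].
$$

We bound the expectation with three elementary estimates:

- $j^\gamma\le(1+\lambda)^\gamma+(1+\lambda)^{\gamma-1}j$;
- $\binom{j+d-1}j\le(1-e^{-\theta})^{-d}e^{\theta j}\le(2/\theta)^de^{\theta j}$, applied with $\theta=d/(d+\lambda)$;
- $\mathbb Ee^{aJ}\le e^{4a\lambda}$ for $0\le a\le2$.

They give

$$
\|t^{k_0}e^{i\zeta t^2}\|_Q\le Ce^{3(1+\lambda)^\gamma}\min\Big(\sqrt{|Q|},\ C^d(1+\lambda/d)^{d/2}\Big).\tag{6}
$$

***Step 3: a cutoff.*** Let $m\in\{1,d\}$, and fix $\gamma'$ with $\gamma(2-\gamma)<\gamma'<1$. Choose $a>0$ with $[-3a,\rho^2+3a]\subset U$. Take a Gevrey cutoff of order $1/\gamma'$, with values in $[0,1]$, that equals $1$ on $[-a,\rho^2+a]$ and vanishes outside $[-2a,\rho^2+2a]$. Convolve it with $2m$ uniform densities on $[-a/(2m),a/(2m)]$. Both constructions are standard (Hörmander, 1990, Sections 1.3–1.4).

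The result $\chi$ equals $1$ on $[0,\rho^2]$, is supported in $[-3a,\rho^2+3a]$, and satisfies

$$
|\chi^{(k)}|\le C^kk^{k/\gamma'}\quad(k\ge1),\qquad|\chi^{(k)}|\le(Cm)^k\quad(0\le k\le2m).
$$

On its support $|\Phi^{(k)}|\le C^kk!$. By Leibniz's rule, $\psi=\chi\Phi$ obeys the same two bounds with a larger $C$.

Let $\widehat\psi(\zeta)=\int\psi(s)e^{-i\zeta s}ds$. Integration by parts gives

$$
|\widehat\psi(\zeta)|\le Ce^{C|\operatorname{Im}\zeta|}\,\inf_{k\ge0}\|\psi^{(k)}\|_\infty|\zeta|^{-k}.
$$

Taking $k\in\{0,2m\}$ bounds the infimum by $C^m(1+|\zeta|/m)^{-2m}$. Taking $k=\lfloor c|\zeta|^{\gamma'}\rfloor$ with $c$ small bounds it by $Ce^{-c|\zeta|^{\gamma'}}$. The geometric mean of these two bounds yields

$$
|\widehat\psi(\zeta)|\le C^me^{C|\operatorname{Im}\zeta|}(1+|\zeta|/m)^{-m}e^{-c|\zeta|^{\gamma'}}.\tag{7}
$$

***Step 4: superposition.*** Since $\gamma<\gamma'$, estimate (7) lets us move the Fourier inversion contour to $\Gamma=\{\xi+i(m+|\xi|^\gamma):\xi\in\mathbb R\}$. On $Q$ we obtain

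$$
t^{k_0}\Phi(t^2)=\frac1{2\pi}\int_\Gamma\widehat\psi(\zeta)\,t^{k_0}e^{i\zeta t^2}\,d\zeta .
$$

On $\Gamma$ we have $\lambda\le m+|\xi|^{2-\gamma}$ and $1+\lambda/m\le(1+|\zeta|/m)^2$. Apply the triangle inequality for $\|\cdot\|_Q$, together with (6) and (7), and note that

$$
\int_\Gamma\exp\big(C|\xi|^\gamma+3|\xi|^{\gamma(2-\gamma)}-c|\xi|^{\gamma'}\big)\,|d\zeta|\le C .
$$

With $m=1$, the first bound in (6) gives $C\sqrt{|Q|}$. With $m=d$, the factor $(1+\lambda/d)^{d/2}$ is cancelled by $(1+|\zeta|/d)^{-d}$, and the second bound gives $C^d$. ∎

### D.3 Proof of Theorem 5.1

For each parity on which $b$ is nonzero, choose $k_0$ of that parity such that $\kappa_k\ge(1-\varepsilon/2)b_k$ for all $k\ge k_0$. Put $\beta_j=b_{k_0+2j}$. This sequence is slowly decaying, so Lemmas D.1 and D.2 apply. Let $C_1$ work for both parities, take $C\ge2C_1$, and set $N=\Lambda/2$.

Let $Q\subset\mathcal A_\rho$ have at most $q$ points. Enlarge it by all training inputs that lie in $\mathcal A_\rho$. It now has at most $q+n$ points, so the bound in Lemma D.2 is at most $C_1e^N$.

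For each parity, take $\Phi$, $M$ and $\tau$ from Lemma D.1. Let $F$ be the sum of the resulting functions $\langle x,S\rangle^{k_0}\Phi(\langle x,S\rangle^2)$, and let $\tau_*$ be the sum of the numbers $\tau$. The two parities use disjoint degrees. By (4), as $\Lambda\to\infty$,

$$
F(S)=\tau_*,\qquad\sup|F|\le\tau_*,\qquad\|F\|^2\le\frac{(1+o(1))\,\tau_*}{1-\varepsilon/2}.
$$

For large $\Lambda$ we have $k_0+2M\le(1+\varepsilon)c_\rho\Lambda$ for each parity. Hence $\tau_*\ge T_b((1+\varepsilon)c_\rho\Lambda)$.

Lemma D.2 and property 2 of Lemma D.1 provide $G\in\mathcal H$ with

$$
G=F\ \text{ on }Q,\qquad\|G\|\le C_1\tau_*e^{-\delta N}=o(\tau_*).
$$

The function $h=F-G$ vanishes on $Q$, and hence at all but $n_0$ of the training inputs. It satisfies

$$
h(S)=(1+o(1))\tau_*,\qquad\sup|h|\le(1+o(1))\tau_*,\qquad\|h\|^2\le\frac{(1+o(1))\,\tau_*}{1-\varepsilon/2}.
$$

Substituting into (3), and noting that enlarging $Q$ only decreased $u(Q)$, we get

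$$
u_q\ge(1-o(1))(1-\varepsilon/2)\Big(\frac1{\tau_*}+\frac{n_0}{\sigma^2}\Big)^{-1}.
$$

The $o(1)$ terms tend to zero as $\Lambda\to\infty$, uniformly in $d$, $Q$, $D$ and $\sigma$. Since $q\ge C$ implies $\Lambda\ge\log C$, enlarging $C$ completes the proof. ∎

## E Deferred proofs for Section 6

### E.1 ReLU

The endpoint expansions of this kernel are due to Bietti and Bach (2021) and Chen and Xu (2021). We derive the form we need.

The function $g$ satisfies $g''(t)=1/(\pi\sqrt{1-t^2})$, $g(1)=g'(1)=1$ and $g(-1)=g'(-1)=0$. Hence there is a function $A$, analytic near $0$ with $A(0)=a:=2\sqrt2/(3\pi)$, such that

$$
g(t)=t+(1-t)^{3/2}A(1-t)\ \text{ near }1,\qquad g(t)=(1+t)^{3/2}A(1+t)\ \text{ near }-1 .
$$

Since $e_0,e_1\ne0$, we have $|g|<1$ on the closed unit disc except at $1$. So $K$ is analytic at every point of the unit circle other than $\pm1$.

Near $1$ in the closed disc, put $w=\sqrt{1-t}$. Then $\sqrt{1-g(t)}=w\sqrt{1-wA(w^2)}$ is analytic in $w$. By iteration, $K$ is a convergent power series in $w$, with

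$$
K(t)=t+Law^3+O(w^4).
$$

Near $-1$, $K$ is a convergent power series in $\sqrt{1+t}$. Its first nonconstant term is $\theta_La(1+t)^{3/2}$, where $\theta_L=(g^{\circ(L-1)})'(0)\in(0,1]$.

Subtract the terms with exponents $3/2$ and $5/2$ at both endpoints. The remainder is $C^3$ on the circle, so its coefficients are $O(k^{-3})$. The $k$-th coefficient of $(1-t)^{3/2}$ is asymptotic to $\frac3{4\sqrt\pi}k^{-5/2}$, and that of $(1-t)^{5/2}$ is $O(k^{-7/2})$. Therefore

$$
\kappa_k=\frac{L+(-1)^k\theta_L+o(1)}{\sqrt2\,\pi^{3/2}}\,k^{-5/2},\qquad T(M)\sim\frac{\sqrt2\,L}{3\pi^{3/2}}\,M^{-3/2}.
$$

Part (a) now follows from Theorems 4.1 and 5.1 and Corollary 5.2.

### E.2 Hermite coefficients of the smooth activations

For these activations $e_k=\mathbb E\phi^{(k)}(Z)/\sqrt{k!}$. The Fourier transforms of $\tanh'$, $\mathrm{SiLU}''$ and $\mathrm{GeLU}''$ are the positive even functions

$$
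\frac{\pi\xi}{\sinh(\pi\xi/2)},\qquad\frac{\pi^2\xi^2\cosh(\pi\xi)}{\sinh^2(\pi\xi)},\qquad(1+\xi^2)e^{-\xi^2/2}.
$$

Call the relevant transform $E$, and let $j\in\{1,2\}$ be the order of the derivative. For $k\ge j$, Parseval's identity shows that $e_k=0$ when $k-j$ is odd. When $k-j$ is even,

$$
|e_k|=\frac{c_\phi}{\sqrt{k!}}\int_0^\infty\xi^{k-j}e^{-\xi^2/2}E(\xi)\,d\xi\tag{8}
$$

for a constant $c_\phi>0$. In all three cases $e_1\ne0$. Since $g$ has nonnegative coefficients,

$$
\kappa_k\ge e_1^{2(L-1)}e_k^2.\tag{9}
$$

### E.3 SiLU and tanh

Here $ce^{-C\xi}\le E(\xi)\le Ce^{-c\xi}$ for $\xi\ge0$. With $p=k-j$, the function $\xi^pe^{-\xi^2/2}$ has its maximum at $\sqrt p$, and that maximum is within polynomial factors of $\sqrt{k!}$. Its ratio to the maximum is at most $e^{-(\xi-\sqrt p)^2/2}$, and at least $e^{-(\xi-\sqrt p)^2}$ for $\xi\ge\sqrt p$. So for large $k$ of the parity of $j$, equation (8) gives

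$$
e^{-C\sqrt k}\le e_k^2\le e^{-c\sqrt k}.
$$

By (9), Theorem 5.1 applies with $b_k=ce^{-C\sqrt k}$ on that parity and $b_k=0$ on the other. This proves the lower bound in (b).

For the upper bound, note that

$$
g^{(m)}(1)\le\sum_kk^me_k^2\le C^{m+1}(m!)^2 .
$$

Thus $g$ is a map of Gevrey order $2$ from $[0,1]$ to itself. This class is closed under composition, so $K^{(m)}(1)\le C^{m+1}(m!)^2$ as well. For $1\le m\le M/2$,

$$
T(M)\le(2/M)^mK^{(m)}(1)\le C\,(2Cm^2/M)^m .
$$

Choosing $m=\lfloor c\sqrt M\rfloor$ with $c$ small gives $T(M)\le Ce^{-c\sqrt M}$. Theorem 4.1 completes part (b).

### E.4 GeLU

By (8) and Stirling's formula, $e_k^2$ is within polynomial factors of $2^{-k}$ for even $k\ge2$. So $g$ converges on $|t|<2$. Since $g(1)=1$, the series of $K$ converges at some $t_0>1$.

For the upper bound, take a unit vector $S^\perp$ orthogonal to $S$, and let $x(\theta)=S\cos\theta+S^\perp\sin\theta$. For complex $\theta$, the squared Hermitian norm of $x(\theta)$ is $\cosh(2\operatorname{Im}\theta)$. Use a representation of $h\in\mathcal H$ attaining equality in (4). It shows that $h(x(\theta))$ extends holomorphically to the strip $\cosh(2\operatorname{Im}\theta)<t_0$, where it is bounded by $\sqrt{K(t_0)}\,\|h\|$.

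Query $x(\theta)$ at any $q$ distinct angles in $[\arccos\rho,\pi/2]$. Map the strip conformally onto the unit disc, fixing $0$. The interval of angles lands in a disc of some radius $\vartheta<1$. If $h$ vanishes at the queries, dividing by the corresponding Blaschke factors gives

$$
|h(S)|\le\vartheta^q\sqrt{K(t_0)}\,\|h\| .
$$

By (3), $u_q\le K(t_0)\vartheta^{2q}$.

For the lower bound, list the queries together with the training inputs in $\mathcal A_\rho$. Pad the list with allowed points to obtain $Q_1,\dots,Q_{2q}$. Let $w_i$ be the unit vector in the direction of $S-\langle S,Q_i\rangle Q_i$, and put $h(x)=\prod_i\langle w_i,x\rangle$. This function vanishes on the list, and

$$
\sup|h|\le1,\qquad h(S)^2\ge(1-\rho^2)^{2q},\qquad\|h\|^2\le1/\kappa_{2q}.
$$

By (3) and (9),

$$
u_q\ge\frac{(1-\rho^2)^{2q}}{1/\kappa_{2q}+n_0/\sigma^2}\ge ce^{-Cq}.
$$

This proves part (c) and completes the proof of Theorem 6.1. ∎
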